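\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Spectral Approximate Inference for Factorial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model (GM) whose coupling matrix has constant rank admits efficient approximate inference even at low temperature, but such guarantees are rare at high rank. We study GMs made of $T$ low-rank layers joined by $n$ Markov chains. They include additive factorial hidden Markov models, the textbook example of intractable inference. Assuming only that the couplings along the chains are bounded by an arbitrary constant, we prove three results.
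(a) For layers of constant rank, the partition function can be approximated to relative error $\varepsilon$ in randomized time $(N/\varepsilon)^{O(\log n)}$, where $N$ bounds the size and the parameters of the GM. The layers may have any temperature and signs, and may even impose hard constraints.
(b) The logarithmic exponent is optimal under the Exponential Time Hypothesis, already for layers of rank one.
(c) For Gaussian observations of bounded dimension and bounded signal-to-noise ratio per chain, the likelihood of every observation sequence has a fully polynomial-time randomized approximation scheme (FPRAS).
The main step shows that, once the layer sums over a random half of the chains are fixed, the transfer matrix across $O(\log n)$ layers typically has rank one up to a quasi-polynomial factor.
\end{abstract}

\section{Introduction}
Likelihood evaluation, marginalization and sampling in graphical models (GMs) all reduce to computing partition functions. Many guarantees for this task require weak interactions. Park, Yang, Yun and Shin \cite{park} asked whether global structure of the coupling matrix can replace that requirement. They quantize the projections of a configuration onto the eigenvectors and run a dynamic program, which gives an approximation scheme for constant rank that stays polynomial at low temperature. For high rank they propose a mean-field heuristic with no error bound.

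Later spectral results allow high rank when almost all of the spectrum is at high temperature. Glauber dynamics mixes rapidly if the eigenvalues lie in a short interval \cite{ekz}. Koehler, Lee and Risteski \cite{klr} allow outliers, at a cost exponential in the number of positive ones and in the total size of the negative ones. Certain single large negative outliers are handled in \cite{akv,ms}. These results do not cover many strong low-rank interactions at once.

That situation arises as soon as a low-rank model evolves in time. In an additive factorial hidden Markov model (FHMM) \cite{gj}, $n$ independent Markov chains run for $T$ steps, and at each step one observes a noisy weighted sum of their states. Each observation is a low-rank interaction among all $n$ chains. The forward algorithm takes time exponential in $n$, and a dynamic program over the chains in the style of \cite{park} takes time exponential in $T$. This difficulty motivated structured variational inference \cite{gj} and convex relaxations \cite{kj}, which do not control the relative error of the likelihood. Factored filters have guarantees on an expected divergence \cite{bk}, or on local marginals when the observations are local and the interactions weak \cite{rvh,rw}. For identical chains one can pass to counts \cite{sheldon}, but the chains of an FHMM differ. We know of no earlier relative-error algorithm for worst-case observations that is subexponential in $\min(n,T)$.

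{\bf Contribution.} We determine the complexity of approximate inference in these models, up to a constant in the exponent, when the transition probabilities are bounded below by any positive constant. Theorem \ref{thm:main} gives a quasi-polynomial approximation scheme for arbitrary emission functions and arbitrary observations, including noiseless ones and ones that are exponentially unlikely under the model. Corollary \ref{cor:ising} turns it into an all-temperature guarantee for a class of binary GMs with nearly full rank and unbounded treewidth. Theorem \ref{thm:hard} shows that the logarithmic exponent is necessary under the Exponential Time Hypothesis (ETH), and that the assumption on the transitions cannot be dropped.

For the Gaussian FHMM of \cite{gj} with bounded parameters, Theorem \ref{thm:gauss} improves the running time to a polynomial. Our results are theoretical. The algorithms are randomized, their exponents are large, and running times count arithmetic operations on real numbers.

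\section{Spectral Inference for Factorial GMs}\label{sec:general}
We first define the model. For $i\in[n]$ and $t\in[T]$, with $n\ge2$, the variable $x_{it}$ takes values in its own alphabet of size at most $q$. We call $\x_t=(x_{it})_i$ a \emph{layer} and $\x^i=(x_{it})_t$ a \emph{chain}, and write $\x^R=(\x^i)_{i\in R}$. Let $(G,+)$ be a commutative monoid with $M\ge2$ elements, for example $\mathbb Z_m^r$. Given maps $a_{it}$ from the alphabets to $G$, put
\[
S_t^R(\x)=\sum_{i\in R}a_{it}(x_{it}),\qquad S_t=S_t^{[n]}.
\]
A \emph{factorial GM} has the partition function
\begin{equation}\label{eq:z}
Z=\sum_{\x}w(\x)\prod_{t=1}^Tg_t\big(S_t(\x)\big),\qquad
w(\x)=\exp\Big(\sum_{i,t}\theta_{it}(x_{it})+\sum_{i,\,t<T}J_{it}(x_{it},x_{i,t+1})\Big).
\end{equation}
The real fields $\theta_{it}$ and the functions $g_t:G\to[0,\infty)$ are arbitrary. Our only assumption is
\[
|J_{it}|\le\kappa\qquad\text{for all }i,t,
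\]
where $\kappa$ need not be small. The likelihood of an FHMM with transition probabilities at least $e^{-\kappa}$ has this form, with $g_t(s)$ the probability of the $t$-th observation given the sum $s$. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

We have $Z>0$ exactly when every layer has a configuration with $g_t(S_t)>0$. Listing the reachable partial sums checks this, so we assume $Z>0$.

\subsection{Overall Approach: Sparse Forward Messages}
Let $\Psi_t(\x_{t-1},\x_t)$ be the product of the factors in \eqref{eq:z} whose last layer is $t$, where layer $0$ is a single point. The forward and backward messages are
\[
\alpha_0=1,\quad\alpha_t=\sum_{u}\alpha_{t-1}(u)\Psi_t(u,\cdot),\qquad
\beta_T=1,\quad\beta_{t-1}=\sum_{u}\Psi_t(\cdot,u)\beta_t(u),
\]
so that $Z=\inp{\alpha_t}{\beta_t}$ for every $t$. We replace $\alpha_t$ by a sparse unbiased estimate. The difficulty is that the unknown $\beta_t$ may favor configurations whose share of $\alpha_t$ is exponentially small.

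We therefore use a list $\mathcal B_t$ of positive functions on layer $t$, called \emph{probes}, and keep $P$ samples for each of them. Algorithm \ref{alg} is a lookahead particle filter \cite{lcl} whose proposals are combined by multiple importance sampling \cite{vg}.

\begin{algorithm}[ht]
\caption{Forward algorithm with probes}\label{alg}
\begin{algorithmic}[1]
\STATE $\widehat\alpha_0\leftarrow1$
\FOR{$1\le t\le T$}
\STATE Choose $\mathcal B_t$ independently of all earlier steps
\STATE Let $\widetilde\alpha_t=\sum_u\widehat\alpha_{t-1}(u)\Psi_t(u,\cdot)$, represented implicitly
\STATE For each $B\in\mathcal B_t$, draw $P$ independent samples from $\widetilde\alpha_tB/\inp{\widetilde\alpha_t}{B}$
\STATE $\widehat\alpha_t\leftarrow\sum_{\text{samples }u}\omega(u)\mathbf 1_u$, where $1/\omega(u)=P\sum_{B\in\mathcal B_t}B(u)/\inp{\widetilde\alpha_t}{B}$
\ENDFOR
\STATE {\bf Output:} $\widehat Z=\sum_u\widehat\alpha_T(u)$
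\end{algorithmic}
\end{algorithm}

It suffices that some combination of the probes covers most of $\beta_t$ without overshooting too much. The algorithm does not need to know the combination.

\begin{claim}\label{cl:smc}
Suppose that for every $t$ there are coefficients $c_B\ge0$, determined by $\mathcal B_t$, such that
\[
\sum_{B\in\mathcal B_t}c_B\inp{\alpha_t}{B}\le\Gamma Z,\qquad
\E\Big\langle\alpha_t,\Big(\beta_t-\sum_{B\in\mathcal B_t}c_BB\Big)_+\Big\rangle\le2\delta Z.
\]
Then $\E|\widehat Z-Z|\le T\big(4\delta+\sqrt{\Gamma/P}\big)Z$.
\end{claim}
All proofs are given in the supplementary material.

\subsection{How to Choose and Compute the Probes}\label{sec:probes}
{\bf Choice of the probes.} Consider a window of $\ell$ consecutive layers, renumbered $1,\dots,\ell$. Let $u$ and $v$ be configurations of the layers just before and just after it, and write $S^R=(S_1^R,\dots,S_\ell^R)$. For $R\subseteq[n]$ and $h\in G^\ell$, the \emph{fiber} $(R,h)$ is the set of window configurations $\x^R$ with $S^R=h$. We consider only nonempty fibers.

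Give $\x^R$ the product of those factors of $w$ that involve one of its variables. Let $K_{R,h}(u,v)>0$ be the total weight of the fiber. Dividing the weights by it defines the \emph{Gibbs measure on the fiber with boundary $(u,v)$}. We measure how far $K_{R,h}$ is from rank one by its projective diameter \cite{birkhoff},
\[
\Delta(R,h)=\max_{u,v,u',v'}\log\frac{K_{R,h}(u,v)K_{R,h}(u',v')}{K_{R,h}(u,v')K_{R,h}(u',v)}\ge0.
\]
The next claim is the core of the paper.

\begin{claim}\label{cl:key}
There is $C_0=C_0(\kappa)$ with the following property. Let $\delta\in(0,1)$ and
\[
\ell=4\lceil C_0\log n\rceil+2,\qquad\Delta_0=C_0\big(\ell\log M+\log(1/\delta)\big).
\]
Let $\rho$ be the Gibbs measure on any fiber $([n],s)$ with any boundary. With probability at least $1-\delta$ over $\x\sim\rho$, at least half of all sets $R\subseteq[n]$ satisfy
\[
\Delta\big(R,S^R(\x)\big)+\Delta\big(R^c,S^{R^c}(\x)\big)\le\Delta_0.
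\]
\end{claim}

Append $\ell+1$ dummy layers, with one-element alphabets and all factors equal to one. At step $t$, use the window $t+1,\dots,t+\ell$ and fix any configuration $v^0$ of layer $t+\ell+1$. Draw $\lceil\log_2(1/\delta)\rceil$ independent uniform sets $R\subseteq[n]$. For each of them, and for all fibers $(R,h)$ and $(R^c,h')$, put into $\mathcal B_t$ the probe
\begin{equation}\label{eq:probe}
B_{R,h,h'}(u)=K_{R,h}(u,v^0)\,K_{R^c,h'}(u,v^0).
\end{equation}

{\bf Computation of the probes.} Given $u'$, the sum $\sum_u\Psi_t(u',u)B_{R,h,h'}(u)$ ranges over $n(\ell+1)$ variables. As in \cite{park}, we add one variable at a time and tabulate partial sums. We go chain by chain, and within a chain in order of time. The table is indexed by the last variable and by the partial values of $S_t$, $S^R$ and $S^{R^c}$, so it has at most $qM^{2\ell+1}$ entries. The factor $g_t$ is applied at the end.

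Backward sampling through the tables draws $u$ in proportion to its summand. Doing this for each $u'$ in the support of $\widehat\alpha_{t-1}$ gives $\inp{\widetilde\alpha_t}{B}$ and implements line 5 exactly. The same recursion evaluates $B(u)$.

\subsection{Provable Guarantee}
\begin{theorem}\label{thm:main}
For every factorial GM and $\varepsilon\in(0,1)$, Algorithm \ref{alg} with the probes \eqref{eq:probe} and suitable $\delta,P$ outputs $\widehat Z$ such that $|\widehat Z-Z|\le\varepsilon Z$ with probability at least $3/4$, in time
\[
M^{C\log n}\,(qT/\varepsilon)^{C}.
\]
\end{theorem}
The time is polynomial when $M$ is constant, as for parity observations. It is quasi-polynomial for sums of polynomially bounded integer vectors of constant dimension. Fixing a variable only shrinks its alphabet, so the theorem also gives marginals with relative error, and approximate samples by the reduction of \cite{jvv}.

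Now consider the binary GMs of \cite{park}, with $Z(\boldsymbol\theta,A)=\sum_{\x\in\{-1,1\}^{nT}}\exp(\inp{\boldsymbol\theta}{\x}+\x^\top A\x)$. Call $A$ \emph{layered} if
\[
\x^\top A\x=\sum_t\x_t^\top A_t\x_t+\sum_{i,\,t<T}J_{it}\,x_{it}x_{i,t+1},\qquad|J_{it}|\le\kappa,
\]
for symmetric matrices $A_t$ and numbers $J_{it}$.

\begin{corollary}\label{cor:ising}
Let $A$ be layered, and suppose diagonal matrices $D_t$ are given such that each $A_t+D_t$ has rank at most $r$ and operator norm at most $\lambda$, where $1\le r\le n$. For every $\boldsymbol\theta$, one can approximate $Z(\boldsymbol\theta,A)$ to relative error $\varepsilon$, with probability at least $3/4$, in time $\big(nT(1+\lambda)/\varepsilon\big)^{Cr\log n}$.
\end{corollary}
If all $J_{it}$ are nonzero, $A$ has rank at least $n(T-1)$ under every change of its diagonal. Indeed, deleting the last $n$ rows and the first $n$ columns leaves a nonsingular block triangular matrix.

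\subsection{Intuition for Claim \ref{cl:key}}
Fixing only the full sums $S_t$ is not enough. The single equation $x_{1t}+\dots+x_{n-1,t}=(n-1)x_{nt}$ forces a binary layer to be constant. Adjacent layers then interact with strength $n\kappa$, and the diameter is of order $n$. In this example the sum over a random subset reveals the hidden value.

In general, suppose that some boundary condition could move the chains in $R$ far from their typical behavior throughout the window. We take two such perturbed configurations, for two nearly independent sets $R$, and exchange a random half of their chains. Because the sums take few values, we can make the exchange respect all constraints at an information cost of $O(\ell\log M)$. The result has averaged marginals, so by convexity its free energy drops in proportion to the perturbation summed over \emph{all} layers of an interval. A boundary can pay only for the perturbation at the two \emph{ends} of the interval. Hence the perturbation decays geometrically toward the center, down to $O(\ell\log M)$.

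\section{Spectral Inference for Gaussian Factorial GMs}\label{sec:gauss}
In this section the maps $a_{it}$ take values in $\mathbb R^r$, and
\[
g_t(s)=\exp\big(-\tfrac12|s-y_t|^2\big),\qquad|a_{it}(\cdot)|\le b,
\]
where $|\cdot|$ is the Euclidean norm and $y=(y_t)_t$ is arbitrary. Up to a known constant, $Z$ is the likelihood of the Gaussian FHMM with whitened noise. The setting also covers layered matrices whose blocks $A_t$ are negative semidefinite, of rank $r$, and have bounded entries.

\subsection{Overall Approach: From Many Probes to One}
We first tilt the chains toward the data. Consider
\[
F(\phi)=\log\sum_\x w(\x)\exp\Big(\sum_t\inp{\phi_t}{S_t(\x)-y_t}\Big)+\tfrac12|\phi|^2.
\]
Both $F$ and $\nabla F$ can be computed chain by chain, and $I\preceq\nabla^2F\preceq(1+nTb^2)I$. Gradient descent therefore finds $\phi$ with $|\nabla F(\phi)|\le1$ in $O\big((1+nTb^2)\log(2+|y|+nTb)\big)$ steps. Let $\pi\propto w\exp(\sum_t\inp{\phi_t}{S_t})$, under which the chains are independent. Completing the square gives
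\begin{equation}\label{eq:tilt}
Z=e^{F(\phi)}\,\E_\pi e^{-\sum_t\psi_t},\qquad\psi_t=\tfrac12|S_t-y_t+\phi_t|^2,\qquad|\E_\pi S_t-y_t+\phi_t|\le1.
\end{equation}
We estimate the expectation by Algorithm \ref{alg} with $\Psi_t=\pi(\x_t\mid\x_{t-1})e^{-\psi_t(\x_t)}$ and the single probe $e^{\psi_t}$. This is the bootstrap particle filter for the tilted model. Guiding a particle filter by a deterministic approximation is a known technique \cite{lhv}, and our contribution is the worst-case guarantee.

\subsection{Provable Guarantee}
Let $\mu_t$ be the law of $\x_t$ under $\mu\propto\pi e^{-\sum_s\psi_s}$, and let $\eta_t$ be its law under the measure proportional to $\pi e^{-\sum_{s<t}\psi_s}$.

\begin{claim}\label{cl:dom}
There is $C_1=C_1(\kappa)$ such that, for every $t$, every event $E$ and every $\delta\in(0,1)$, $\mu_t(E)\ge\delta$ implies $\eta_t(E)\ge e^{-\Delta_1}$, where $\Delta_1=C_1\big(r\log n+r^2b^2+\log(1/\delta)\big)$.
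\end{claim}

\begin{theorem}\label{thm:gauss}
For every Gaussian factorial GM, $Z$ can be approximated to relative error $\varepsilon$, with probability at least $3/4$, in time $e^{Cr^2b^2}(n^rqT/\varepsilon)^C\log(2+|y|)$. For fixed $\kappa,r$ and $b=O(\sqrt{\log n})$, this is an FPRAS.
\end{theorem}

\section{Hardness Results}
For a binary GM, let $N$ be $nT$ plus the largest absolute value of a parameter. We use ETH for randomized algorithms. It implies that 3-colorability of graphs on $m$ vertices cannot be decided in randomized time $2^{o(m)}$ \cite{ipz}.

\begin{theorem}\label{thm:hard}
Consider layered matrices whose blocks $A_t$ are negative semidefinite of rank one.
\begin{enumerate}
\item[(a)] Fix any $\kappa>0$. Under ETH, no randomized algorithm approximates $Z(\boldsymbol\theta,A)$ within a factor $2$ in time $N^{o(\log N)}$.
\item[(b)] If $\kappa=O(\log(nT))$ is allowed, such an approximation is NP-hard, even when the entries of the $A_t$ are bounded by an absolute constant.
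\end{enumerate}
\end{theorem}
Thus for fixed $r$ and $\kappa$ the complexity of the problem is $N^{\Theta(\log N)}$ under ETH. Part (a) also shows that Theorem \ref{thm:gauss} cannot have polynomial dependence on $b$. Both reductions use parameters that vary with $t$.

\section{Conclusion}
Arbitrarily many low-rank interactions, at any temperature, admit quasi-polynomial approximate inference when they are joined by chains with bounded couplings. This covers additive FHMMs with worst-case observations, and the exponent is optimal under ETH. We leave open whether the algorithm can be derandomized, and whether the lower bound persists for time-homogeneous models.

\appendix
\clearpage
\begin{center}{\bf\LARGE Supplementary Material}\end{center}

\section{Proof of Claim \ref{cl:smc}}
Given the earlier steps and $\mathcal B_t$, the choice of $\omega$ makes the mean of $\widehat\alpha_t$ equal to $\widetilde\alpha_t$. By induction $\E\widetilde\alpha_t=\alpha_t$. Put $Y_t=\inp{\widehat\alpha_t}{\beta_t}$, so that $Y_0=Z$, $Y_T=\widehat Z$ and $Y_{t-1}=\inp{\widetilde\alpha_t}{\beta_t}$.

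Split $\beta_t=\beta'+\beta''$ with $\beta'=\min(\beta_t,\sum_Bc_BB)$, and let $X=\sum_Bc_B\inp{\widetilde\alpha_t}{B}$. Since $\mathcal B_t$ is independent of $\widetilde\alpha_t$, we have $\E X\le\Gamma Z$ and $\E|\inp{\widehat\alpha_t-\widetilde\alpha_t}{\beta''}|\le4\delta Z$. Moreover $\beta'\le X\sum_BB/\inp{\widetilde\alpha_t}{B}$, so $\omega\beta'\le X/P$. Conditionally, $\inp{\widehat\alpha_t}{\beta'}$ is thus a sum of independent variables in $[0,X/P]$ with total mean at most $Y_{t-1}$, and its variance is at most $XY_{t-1}/P$. By Cauchy--Schwarz,
\[
\E|Y_t-Y_{t-1}|\le4\delta Z+\E\sqrt{XY_{t-1}/P}\le\big(4\delta+\sqrt{\Gamma/P}\big)Z.
\]
Summing over $t$ proves the claim.

\section{Proof of Claim \ref{cl:key}}
\subsection{Notation}
Put $\gamma=e^{-4\kappa}$. We write $H$ for entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information. We use Pinsker's inequality $\|p-p'\|_1^2\le2\KL(p\|p')$ and the variational inequality
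\begin{equation}\label{eq:dv}
\E_\nu f\le\KL(\nu\|\pi)+\log\E_\pi e^f.
\end{equation}
Let $\nu$ be a law of some chains over an interval of layers. Its marginals on a layer, a chain and a set of chains are $\nu_t$, $\nu^i$ and $\nu^R$. Its \emph{profile} $m=(m_{it})$ is the array of its single-variable marginals. For two profiles write $\|m_t-m'_t\|^2=\sum_i\|m_{it}-m'_{it}\|_1^2$. The total correlation across chains is $\TC(\nu)=\KL(\nu\|\bigotimes_i\nu^i)$. By data processing, $\TC(\nu_t)$ and $\TC(\nu^R)$ are at most $\TC(\nu)$. For any chain laws $p^i$ and any $t$,
\begin{equation}\label{eq:tc}
\KL\Big(\nu\Big\|\bigotimes_ip^i\Big)=\TC(\nu)+\sum_i\KL(\nu^i\|p^i)\ge\TC(\nu)+\sum_i\KL(m_{it}\|p^i_t).
\end{equation}
For single-variable laws $p=(p_i)$, define
\[
V(\nu_t,p)=\sum_i\E_{\nu_t}\big\|\nu_t(x_{it}=\cdot\mid x_{jt},\,j<i)-p_i\big\|_1^2.
\]
The chain rule, Pinsker's inequality and the triangle inequality give
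\begin{equation}\label{eq:v}
V(\nu_t,p)\le2\KL\Big(\nu_t\Big\|\bigotimes_ip_i\Big),\qquad V(\nu_t,p)\le4\TC(\nu)+2\|m_t-p\|^2.
\end{equation}

Let $\rho\propto\exp\big(\sum_t\Theta_t(\x_t)+\sum_tJ_t(\x_t,\x_{t+1})\big)$ have normalizing constant $K$, where $J_t=\sum_iJ_{it}$ and $\Theta_t$ may take the value $-\infty$. A Gibbs measure on a fiber has this form, and its boundary $(u,v)$ enters only through $\Theta_1$ and $\Theta_\ell$, respectively. Let
\[
W_J(\nu,\nu')=\min_Q\big\{\KL(Q\|\nu\otimes\nu')-\E_QJ\big\},
\]
where $Q$ ranges over the couplings of $\nu$ and $\nu'$. For any sequence of layer laws,
\begin{equation}\label{eq:g}
\cG\big((\nu_t)_t\big):=\sum_t\big(-H(\nu_t)-\E_{\nu_t}\Theta_t\big)+\sum_tW_{J_t}(\nu_t,\nu_{t+1})=\min_\nu\KL(\nu\|\rho)-\log K,
\end{equation}
where the minimum is over all laws with these layer marginals. This holds because $H(\nu)\le\sum_tH(\nu_t)-\sum_t\mathrm I(\x_t;\x_{t+1})$, with equality for the Markov chain built from the couplings of adjacent layers.

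\subsection{Auxiliary Claims}
The first claim says that $W$ is linear up to a quadratic error. Its proof uses sequential coupling, as in \cite{marton}. When a law appears as an argument of a function, we mean the average over that argument.

\begin{claim}\label{cl:edge}
Let $J=\sum_iJ_i(x_i,x_i')$ with $|J_i|\le\kappa$, and let $p_i,p'_i$ be laws of $x_i,x_i'$. There are functions $f_i,f_i'$ such that $k_i(x,x')=\exp(J_i(x,x')+f_i(x)+f_i'(x'))$ satisfies $k_i(x,p_i')=k_i(p_i,x')=1$ for all $x,x'$. For any such functions, $\gamma\le k_i\le1/\gamma$, and for all laws $\nu,\nu'$ of $(x_i)_i,(x_i')_i$,
\[
W_J(\nu,\nu')=\E_\nu\sum_if_i+\E_{\nu'}\sum_if_i'+\overline W(\nu,\nu'),\qquad|\overline W(\nu,\nu')|\le C\big(V(\nu,p)+V(\nu',p')\big),
\]
where $\overline W=W_{\sum_i\log k_i}$.
\end{claim}
\begin{proof}
A positive matrix can be scaled to have any prescribed positive row and column sums with equal totals \cite{sinkhorn}. This gives $f_i,f_i'$ on the supports of $p_i,p_i'$, and the required equations define them elsewhere. The ratio of $k_i(x,x')k_i(y,y')$ to $k_i(x,y')k_i(y,x')$ lies in $[\gamma,1/\gamma]$. Averaging both products over $y\sim p_i$ and $y'\sim p_i'$ bounds $k_i$. The displayed identity follows from the definition of $W$.

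Let $\tilde p_i,\tilde p_i'$ be the conditional laws of the $i$-th coordinate under $\nu,\nu'$ given the earlier coordinates. Put $\epsilon_i=\|\tilde p_i-p_i\|_1+\|\tilde p_i'-p_i'\|_1$. Under every coupling, $\E\sum_i\epsilon_i^2\le2V(\nu,p)+2V(\nu',p')$. By bilinearity,
\[
|k_i(\tilde p_i,\tilde p_i')-1|=|k_i(\tilde p_i-p_i,\tilde p_i'-p_i')|\le\epsilon_i^2/\gamma.
\]
For every coupling $Q$, the chain rule and \eqref{eq:dv} give
\[
\KL(Q\|\nu\otimes\nu')-\E_Q\sum_i\log k_i\ge-\E_Q\sum_i\log k_i(\tilde p_i,\tilde p_i')\ge-\E_Q\sum_i\epsilon_i^2/\gamma.
\]

For the upper bound, couple the coordinates one at a time. Dropping the index $i$, it suffices to find a coupling of $\tilde p,\tilde p'$ with a density $\tilde k$ relative to $\tilde p\otimes\tilde p'$ such that $\E[\tilde k\log(\tilde k/k)]\le C\epsilon^2$, the expectation being under $\tilde p\otimes\tilde p'$. If $\epsilon>\gamma^2/2$, take $\tilde k=1$, which costs at most $4\kappa\le C\epsilon^2$. Otherwise take
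\[
\tilde k(x,x')=k(x,x')-k(x,\tilde p')-k(\tilde p,x')+k(\tilde p,\tilde p')+1.
\]
It has the correct marginals, and $|\tilde k-k|\le2\epsilon/\gamma\le\gamma$, so $\tilde k\ge0$. Its cost is at most
\[
\E\big[\tilde k(\tilde k-k)/k\big]=\E\big[(\tilde k-k)^2/k\big]+1-k(\tilde p,\tilde p')\le C\epsilon^2.\qedhere
\]
\end{proof}

The next claim is a standard inequality for contracting chains; compare \cite{marton,samson}.

\begin{claim}\label{cl:conc}
For a single chain, let $\pi=\prod_tm_t\prod_tk_t$, where $k_t$ is a kernel from Claim \ref{cl:edge} for $(m_t,m_{t+1})$. Then $\pi$ is a Markov chain with profile $m$, and every law $\nu$ with profile $m'$ satisfies $\KL(\nu\|\pi)\ge\frac{\gamma^2}2\sum_t\|m_t'-m_t\|_1^2$.
\end{claim}
\begin{proof}
The transition probabilities are $k_t(x,x')m_{t+1}(x')\ge\gamma m_{t+1}(x')$. They carry $m_t$ to $m_{t+1}$ and contract oscillations by the factor $1-\gamma$. Let $f=\sum_tf_t(x_t)$ with $|f_t|\le c_t$. The $t$-th increment of its Doob martingale has range at most $2\sum_{s\ge t}(1-\gamma)^{s-t}c_s$. By Young's convolution inequality, the squared ranges sum to at most $4\sum_tc_t^2/\gamma^2$. Hoeffding's lemma gives $\log\E_\pi e^{f-\E_\pi f}\le\sum_tc_t^2/(2\gamma^2)$. Apply \eqref{eq:dv} with $f_t=c_t\,\mathrm{sign}(m_t'-m_t)$ and $c_t=\gamma^2\|m_t'-m_t\|_1$.
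\end{proof}

Let $\cI=\{t_1,\dots,t_2\}\subseteq\{2,\dots,\ell-1\}$. For profiles $m,m^\circ$ on a set of chains, let $p$ agree with $m$ on $\cI$ and with $m^\circ$ elsewhere. Define the local mean-field free energy
\[
\Phi_\cI(m\mid m^\circ)=\sum_i\Big[\sum_{t\in\cI}\big(-H(p_{it})-\E_{p_{it}}\theta_{it}\big)+\sum_{t=t_1-1}^{t_2}W_{J_{it}}(p_{it},p_{i,t+1})\Big].
\]
It depends neither on the fiber nor on the boundary of the window.

\begin{claim}\label{cl:phi}
Write $\Phi=\Phi_\cI(\cdot\mid m^\circ)$ for a fixed $m^\circ$.
\begin{enumerate}
\item[(i)] $\Phi\big(\frac{m+m'}2\big)\le\frac12\Phi(m)+\frac12\Phi(m')-\frac{\gamma^2}8\sum_{t\in\cI}\|m_t-m_t'\|^2$.
\item[(ii)] If $\hat m$ is a random profile with mean $m$, then $\E\Phi(\hat m)\le\Phi(m)+C\,\E\sum_{t\in\cI}\sum_i\KL(\hat m_{it}\|m_{it})$.
\item[(iii)] Let $\rho$ be a Gibbs measure on a fiber, and let $\nu,\nu'$ be laws on that fiber with profiles $m,m'$. Then
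\[
\Phi_\cI(m\mid m)\le\Phi_\cI(m'\mid m)+\KL(\nu\|\rho)+C|\cI|\big(\TC(\nu)+\TC(\nu')\big).
\]
\end{enumerate}
\end{claim}
\begin{proof}
(i) It suffices to treat one chain on the layers $t_1-1,\dots,t_2+1$, with all profiles equal to $m^\circ$ at the two ends. By \eqref{eq:g}, up to an additive constant, $\Phi(m)$ is the minimum of $\E_\nu\log(\nu/w)$ over laws with profile $m$, where $w$ is the weight of this chain. Let $\pi$ be the chain of Claim \ref{cl:conc} for $\bar m=(m+m')/2$. On the support of $\pi$, the function $\log(\pi/w)$ is a sum of single-variable terms. Hence $\E_\nu\log(\nu/w)$ equals $\KL(\nu\|\pi)$ plus a linear function of the profile. The minimum of the divergence is zero at $\bar m$. At each of $m$ and $m'$ it is at least $\frac{\gamma^2}8\sum_t\|m_t-m_t'\|_1^2$, by Claim \ref{cl:conc}.

(ii) For each entropy term, $H(m_{it})-\E H(\hat m_{it})=\E\KL(\hat m_{it}\|m_{it})$. Expand each edge term by Claim \ref{cl:edge} around the means of its two arguments. The linear part has the same mean on both sides, and the remainder is bounded by Pinsker's inequality.

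(iii) Replace $\nu_t$ by $\nu_t'$ for $t\in\cI$. By \eqref{eq:g}, this lowers $\cG$ by at most $\KL(\nu\|\rho)$. All layer laws satisfy the constraints of the fiber, and only $|\cI|$ layer terms and $|\cI|+1$ edge terms change. Before and after the replacement, each of these terms is within $C(\TC(\nu)+\TC(\nu'))$ of its counterpart in $\Phi_\cI(\cdot\mid m)$. For a layer term the difference is the total correlation of the layer. For an edge term, apply Claim \ref{cl:edge} around the single-variable marginals of its two arguments, and then \eqref{eq:v}.
\end{proof}

We also need a nearly independent law inside any event of non-negligible probability. The argument is in the spirit of the mixture decompositions of \cite{eldan,austin}.

\begin{claim}\label{cl:dec}
Let $\rho$ be a Gibbs measure on a fiber, and let $\rho(E)>0$. There is a law $\nu$ supported on $E$ with
\[
\KL(\nu\|\rho)+\TC(\nu)\le10\ell\log M+6\log\big(1/\rho(E)\big).
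\]
\end{claim}
\begin{proof}
Let $\x\sim\rho(\cdot\mid E)$. Let $R$ be an independent uniform subset of the chains of the fiber, with complement $R^c$ among them, and put $\iota=\mathrm I(\x^R;\x^{R^c}\mid R)$. The pair $\xi=(S^R,S^{R^c})$ has entropy at most $2\ell\log M$. Under $\rho$, the two sides are independent given $(R,\xi)$. Therefore
\[
\iota\le H(\xi\mid R)+\mathrm I(\x^R;\x^{R^c}\mid R,\xi)\le2\ell\log M+\KL\big(\rho(\cdot\mid E)\|\rho\big)=2\ell\log M+\log\big(1/\rho(E)\big).
\]
Given $(R,\x)$, independently draw $\mathbf y$ from the law of $\x^{R^c}$ given $\x^R$, and $\mathbf y'$ from the law of $\x^R$ given $\x^{R^c}$. Put $U=(R,\mathbf y,\mathbf y')$. Then $\mathrm I(\x;U)\le\mathrm I(\x;\mathbf y\mid R)+\mathrm I(\x;\mathbf y'\mid R)=2\iota$. The event $i\in R$ is independent of $R\cap[i-1]$ and has probability $1/2$, so
\[
\E_R\sum_{i\in R}H(\x^i\mid\x^{R^c})\le\E_R\sum_{i\in R}H(\x^i\mid\x^{R^c\cap[i-1]})=\E_R\sum_{i\in R^c}H(\x^i\mid\x^{R^c\cap[i-1]})=\E_RH(\x^{R^c}).
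\]
The same holds with $R$ and $R^c$ exchanged. Given $R$, both $(\x^R,\mathbf y)$ and $(\mathbf y',\x^{R^c})$ have the law of $\x$. It follows that $\sum_iH(\x^i\mid U)\le H(\x)+\iota$. The conditional law $\nu_U$ of $\x$ given $U$ thus satisfies
\[
\E\,\TC(\nu_U)\le\iota+\mathrm I(\x;U)\le3\iota,\qquad\E\,\KL(\nu_U\|\rho)\le2\iota+\log\big(1/\rho(E)\big).
\]
Some value of $U$ gives the claim.
\end{proof}

Finally, we use Widman's hole-filling argument \cite{widman}. Let $0\le\Sigma_1\le\Sigma_2\le\cdots$ satisfy
\begin{equation}\label{eq:hole}
\Sigma_j\le C(\Sigma_{j+1}-\Sigma_{j-1})+Cj\Lambda\qquad(2\le j\le2j_0).
\end{equation}
Then $\Sigma_{j-1}\le\frac C{1+C}\Sigma_{j+1}+j\Lambda$. Iterating over $j=2,4,\dots,2j_0$ gives
\begin{equation}\label{eq:filled}
\Sigma_1\le e^{-j_0/(1+C)}\,\Sigma_{2j_0+1}+2(1+C)^2\Lambda.
\end{equation}

\subsection{Main Argument}
Put $\Lambda=\ell\log M+\log(1/\delta)$, $j_0=\lceil C_0\log n\rceil$ and $L=\ell/2=2j_0+1$. The constants $C$ below do not depend on $C_0$. Let $E$ be the set of $\x$ for which the conclusion of Claim \ref{cl:key} fails, and suppose $\rho(E)\ge\delta$. Claim \ref{cl:dec} gives a law $\nu$ on $E$ with $\KL(\nu\|\rho)+\TC(\nu)\le10\Lambda$. Let $m^*$ be its profile.

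Draw $\x\sim\nu$ and an independent uniform $R\subseteq[n]$. Put $h=S^R(\x)$ and $\Xi=(R,h,S^{R^c}(\x))$. We will show, for large $C_0$, that
\begin{equation}\label{eq:goal}
\E\,\Delta(R,h)\le C\Lambda.
\end{equation}
The same bound then holds for $R^c$. Since $\x\in E$ always, we obtain $\Delta_0/2\le2C\Lambda$, which is a contradiction once $C_0>4C$.

{\bf Step 1: perturbing the chains in $R$.} Let $\tilde\nu$ be the law of $\x$ given $\Xi$, with profile $\tilde m$. Then $\E\tilde m=m^*$ and $\E\,\KL(\tilde\nu\|\bigotimes_i\nu^i)=\TC(\nu)+\mathrm I(\x;\Xi)\le12\Lambda$. By \eqref{eq:tc}, for every $t$,
\begin{equation}\label{eq:tilde}
\E\,\TC(\tilde\nu)+\E\sum_i\KL(\tilde m_{it}\|m^*_{it})\le12\Lambda,\qquad\E\|\tilde m_t-m_t^*\|^2\le24\Lambda.
\end{equation}
Assign an arbitrary boundary to each fiber $(R,h)$. Let $\tau$ be the law that Claim \ref{cl:dec} gives for the corresponding Gibbs measure, taking the whole fiber as the event. Put $\sigma=\tau\otimes\tilde\nu^{R^c}$, with profile $m$. The law $\sigma$ is determined by $\Xi$ and supported on the fiber $([n],s)$, and $\E\,\TC(\sigma)\le22\Lambda$. We aim to bound
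\[
d_t=\E\|m_t-m_t^*\|^2\le4n
\]
at the center of the window.

Fix $\cI=\{t_1,\dots,t_2\}\subseteq\{2,\dots,\ell-1\}$. Put $\partial\cI=\{t_1-1,t_1,t_2,t_2+1\}$ and $\Phi=\Phi_\cI(\cdot\mid m^*)$. Apply Claim \ref{cl:phi}(iii) to $\tau$ and $\tilde\nu^R$. Since $m=\tilde m$ outside $R$, we get
\[
\E\,\Phi_\cI(m\mid m)\le\E\,\Phi_\cI(\tilde m\mid m)+C|\cI|\Lambda.
\]
Now replace the outer profile $m$ by $m^*$ on both sides. Only the edges leaving $\cI$ change. Expand them around $m^*$ by Claim \ref{cl:edge}. The changes in the linear parts are equal on the two sides, and the remainders total at most $C\sum_{t\in\partial\cI}(\|m_t-m_t^*\|^2+\|\tilde m_t-m_t^*\|^2)$. Also $\E\Phi(\tilde m)\le\Phi(m^*)+C|\cI|\Lambda$, by Claim \ref{cl:phi}(ii) and \eqref{eq:tilde}. Hence
\begin{equation}\label{eq:cheap}
\E\Phi(m)\le\Phi(m^*)+C\sum_{t\in\partial\cI}d_t+C|\cI|\Lambda.
\end{equation}

{\bf Step 2: exchanging chains between two perturbations.} Given $\Xi$, draw $\z\sim\sigma$. Let $Y\subseteq[n]$ be an independent uniform set, and put $\xi=(S^Y(\z),S^{Y^c}(\z))$. Let $(\Xi',\z')$ be a conditionally independent copy of $(\Xi,\z)$ given $(Y,\xi)$, as in the copy construction of \cite{zy}. Objects determined by $\Xi'$ carry primes. The configuration $\mathbf o=(\z^Y,(\z')^{Y^c})$ lies in the fiber $([n],s)$, because $\z$ and $\z'$ have the same sums over $Y^c$.

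Let $\mathcal P$ be the joint law of $(\Xi,\Xi',Y,\z,\z')$. Let $\mathcal Q$ be the law under which $\Xi,\Xi',Y$ are independent with the same marginals, and given them $(\z,\z')\sim\bigotimes_i\sigma^i\otimes\bigotimes_i(\sigma')^i$. Under $\mathcal P$, each of the two copies is independent of $Y$. Therefore
\begin{equation}\label{eq:pq}
\KL(\mathcal P\|\mathcal Q)=\mathrm I(\Xi,\z;\Xi',\z'\mid Y)+2\,\E\,\TC(\sigma)=H(\xi\mid Y)+2\,\E\,\TC(\sigma)\le46\Lambda.
\end{equation}
Under $\mathcal P$, let $\hat m,\hat m',\bar m$ be the profiles of $\z,\z',\mathbf o$ given $(\Xi,\Xi')$, and let $\bar\sigma$ be the law of $\mathbf o$ given $(\Xi,\Xi')$. Under $\mathcal Q$, the chains of $\mathbf o$ are independent given $(\Xi,\Xi')$, and so are those of $\z$. The chain rule, data processing, \eqref{eq:tc} and \eqref{eq:pq} thus give
\begin{equation}\label{eq:three}
\mathrm I(\Xi;\Xi')\le46\Lambda,\qquad\E\,\TC(\bar\sigma)\le46\Lambda,\qquad\E\sum_i\KL(\hat m_{it}\|m_{it})\le46\Lambda\quad\text{for all }t.
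\end{equation}

The law $\mathcal P$ is symmetric in the two copies. It is also invariant under replacing $Y$ by $Y^c$, since this only swaps the two components of $\xi$. So $i\in Y$ has probability $1/2$ given $(\Xi,\z,\Xi',\z')$, and $\bar m=(\hat m+\hat m')/2$ exactly. Apply Claim \ref{cl:phi}(iii) to $\nu$ and $\bar\sigma$, and then Claim \ref{cl:phi}(i):
\[
\Phi(m^*)\le\E\Phi(\bar m)+C|\cI|\Lambda\le\E\Phi(\hat m)-\frac{\gamma^2}8\sum_{t\in\cI}\E\|\hat m_t-\hat m_t'\|^2+C|\cI|\Lambda.
\]
Since $\E[\hat m\mid\Xi]=m$, Claim \ref{cl:phi}(ii) and \eqref{eq:three} give $\E\Phi(\hat m)\le\E\Phi(m)+C|\cI|\Lambda$. By Pinsker's inequality, $\E\|\hat m_t-m_t\|^2=\E\|\hat m'_t-m'_t\|^2\le92\Lambda$. Combining these bounds with \eqref{eq:cheap} yields
\begin{equation}\label{eq:close}
\sum_{t\in\cI}\E\|m_t-m_t'\|^2\le C\sum_{t\in\partial\cI}d_t+C|\cI|\Lambda.
\end{equation}

{\bf Step 3: two perturbations are close only if they are small.} Fix $t$ and put $e_i=\frac14\|m_{it}-m^*_{it}\|_1^2\in[0,1]$, a function of $\Xi$. Since $(1+\exp(-e_i))/2\le\exp(-e_i/4)$, a uniform set $R'$ independent of $\Xi$ would satisfy $\E\exp(\frac14\sum_ie_i-\sum_{i\notin R'}e_i)\le1$. For the actual set $R'$, which is part of $\Xi'$, \eqref{eq:dv} therefore gives
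\[
\tfrac14\,\E\sum_ie_i\le\E\sum_{i\notin R'}e_i+\mathrm I(\Xi;\Xi').
\]
Outside $R'$ we have $m'=\tilde m'$, so $4\sum_{i\notin R'}e_i\le2\|m_t-m_t'\|^2+2\|\tilde m_t'-m_t^*\|^2$. By \eqref{eq:tilde} and \eqref{eq:three}, $d_t\le8\,\E\|m_t-m_t'\|^2+C\Lambda$. Now \eqref{eq:close} implies
\[
\sum_{t\in\cI}d_t\le C\sum_{t\in\partial\cI}d_t+C|\cI|\Lambda.
\]
This gives \eqref{eq:hole} for $\Sigma_j=\sum_{t=L-j+1}^{L+j}d_t$. Since $\Sigma_L\le4n\ell$, \eqref{eq:filled} shows, for $C_0\ge1+C$, that
\begin{equation}\label{eq:center}
d_L+d_{L+1}\le C\Lambda.
\end{equation}

{\bf Step 4: splicing at the center.} For each fiber $(R,h)$, choose $(u,v)$ and $(u',v')$ attaining $\Delta(R,h)$. From now on let $\tau$ and $\tau'$ be the laws of Step 1 for these two boundaries. The bound \eqref{eq:center} holds for both assignments. Write $K=K_{R,h}$, and let $\cG_{u,v}$ be the functional \eqref{eq:g} for the boundary $(u,v)$. Then
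\begin{align*}
-\log K(u,v')&\le\cG_{u,v'}(\tau_{\le L},\tau'_{>L}),&\cG_{u,v}(\tau)&\le-\log K(u,v)+10\Lambda,\\
-\log K(u',v)&\le\cG_{u',v}(\tau'_{\le L},\tau_{>L}),&\cG_{u',v'}(\tau')&\le-\log K(u',v')+10\Lambda.
\end{align*}
When the four inequalities are added, all terms of $\cG$ cancel except those of the central edge. With $W=W_{J_L}$ on the chains in $R$,
\[
\Delta(R,h)\le20\Lambda+W(\tau_L,\tau'_{L+1})+W(\tau'_L,\tau_{L+1})-W(\tau_L,\tau_{L+1})-W(\tau'_L,\tau'_{L+1}).
\]
Expand the four terms around $(m_L^*,m_{L+1}^*)$ by Claim \ref{cl:edge}. The linear parts cancel. By \eqref{eq:v} and \eqref{eq:center}, each remainder has expected absolute value at most $C\Lambda$. This proves \eqref{eq:goal}, and with it Claim \ref{cl:key}.

\section{Proof of Theorem \ref{thm:main}}
Set $\delta=\varepsilon/(20T)$, $\Gamma=\lceil\log_2(1/\delta)\rceil e^{\Delta_0}$ and $P=\lceil\Gamma/\delta^2\rceil$. Fix $t$. Call $B=B_{R,h,h'}$ \emph{good} if $\Delta(R,h)+\Delta(R^c,h')\le\Delta_0$. Let $\beta^B$ be the part of $\beta_t$ that comes from continuations with $S^R=h$ and $S^{R^c}=h'$ in the window. The factors $g$ of the window are constant on these continuations, so
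\[
\beta^B(u)=\sum_vK_{R,h}(u,v)K_{R^c,h'}(u,v)\,\chi(v)
\]
for some $\chi\ge0$. If $B$ is good, then $\beta^B(u)/B(u)\le e^{\Delta_0}\beta^B(u')/B(u')$ for all $u,u'$. Put $c_B=\max_u\beta^B(u)/B(u)$ for good $B$, and $c_B=0$ otherwise. Good probes then satisfy $\beta^B\le c_BB\le e^{\Delta_0}\beta^B$. For each $R$ the functions $\beta^B$ sum to $\beta_t$, so $\sum_Bc_B\inp{\alpha_t}{B}\le\Gamma Z$.

Next, $\inp{\alpha_t}{(\beta_t-\sum_Bc_BB)_+}/Z$ is at most the probability that a sample from the GM matches no good probe. Given the two boundary layers and the full sums in the window, the sample follows a Gibbs measure on a fiber. By Claim \ref{cl:key}, this probability, averaged over the random sets, is at most $\delta+2^{-\lceil\log_2(1/\delta)\rceil}\le2\delta$.

Claim \ref{cl:smc} gives $\E|\widehat Z-Z|\le5T\delta Z=\varepsilon Z/4$, and Markov's inequality gives the stated accuracy. By Section \ref{sec:probes}, the running time is polynomial in $n,q,T,P$ and $M^\ell$. As $M\ge2$, it is at most $M^{C\log n}(qT/\varepsilon)^C$.

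\section{Proof of Corollary \ref{cor:ising}}
We use the quantization of \cite{park}. Adding $D_t$ multiplies $Z$ by $e^{\mathrm{Tr}\,D_t}$. Write $\x_t^\top(A_t+D_t)\x_t=\sum_{j\le r}\pm\inp{\mathbf u_{tj}}{\x_t}^2$ with $|\mathbf u_{tj}|\le\sqrt\lambda$. Round every entry of $\mathbf u_{tj}$ to the nearest multiple of $c=\varepsilon/(8rTn^2(1+\lambda))$. Each square changes by at most $nc(\sqrt{\lambda n}+nc)$, so $\log Z$ changes by at most $\varepsilon/4$. The energy of a layer is now a function of a sum of integer vectors. That sum lies in a box of side $m=(nT(1+\lambda)/\varepsilon)^{O(1)}$, so it is determined by its residue in $G=\mathbb Z_m^r$. Apply Theorem \ref{thm:main} with error $\varepsilon/4$.

\section{Proof of Claim \ref{cl:dom}}
We first prove a small-ball estimate.

\begin{claim}\label{cl:ball}
If $X_1,\dots,X_n\in\mathbb R^r$ are independent and centered, with $|X_i|\le a$ for some $a>0$, then $|\sum_iX_i|\le8ra$ with probability at least $\frac14(n+1)^{-8r}$.
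\end{claim}
\begin{proof}
Let $U_i=\mathrm{Cov}(X_i)$, $\lambda=8ra^2$, $H_i=\lambda I+\sum_{j>i}U_j$ and $u_i=H_i^{-1}\sum_{j\le i}X_j$. Let $\tau$ be the first $i$ with $|u_i|>1/a$. Define a new law $Q$ by giving $X_i$, conditionally on the past, the density $1-\inp{u_{i-1}}{X_i}\in[0,2]$ if $i\le\tau$, and the density $1$ otherwise.

For $i\le\tau$, the conditional mean of $\sum_{j\le i}X_j$ is $(H_{i-1}-U_i)u_{i-1}=H_iu_{i-1}$. So $u_{i\wedge\tau}$ is a $Q$-martingale. Its conditional covariance is at most
\[
2H_i^{-1}U_iH_i^{-1}\preceq4(H_i^{-1}-H_{i-1}^{-1}),
\]
because $U_i\preceq H_i$. Hence $\E_Q[u_{i\wedge\tau}u_{i\wedge\tau}^\top]\preceq4H_i^{-1}$, and $Q(\tau\le n)\le4ra^2/\lambda=1/2$. If $\tau>n$, then $|\sum_iX_i|=\lambda|u_n|\le8ra$.

Bounding each conditional KL divergence by the $\chi^2$ divergence, the divergence of $Q$ from the original law is at most
\[
4\sum_i\mathrm{Tr}(U_iH_{i-1}^{-1})\le4\log\frac{\det H_0}{\det H_n}\le4r\log(n+1),
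\]
by concavity of $\log\det$. By data processing, the probability $p$ in question satisfies $\frac12\log(1/p)-\log2\le4r\log(n+1)$.
\end{proof}

Let $m$ be the profile of $\pi$. Then $\pi=\prod m_{it}\prod k_{it}$, where $k_{it}$ is a pair marginal divided by the product of its two marginals. These are kernels as in Claim \ref{cl:edge}. Write $\overline W_t=W_{\sum_i\log k_{it}}$. Let $\zeta_t$ be $\pi_t$ conditioned on $|S_t-\E_\pi S_t|\le16rb$. By Claim \ref{cl:ball} and \eqref{eq:tilt}, we can choose $\Lambda=O(r\log n+r^2b^2+\log(1/\delta))$ with $\Lambda\ge\log(1/\delta)$ and
\[
\KL(\zeta_t\|\pi_t)+\E_{\zeta_t}\psi_t\le\Lambda\qquad\text{for all }t.
\]

Consider any measure $\mu'\propto\pi e^{-\sum_t\psi_t'}$ on layers $1,\dots,T'$, with $T'\le T$ and $\psi_t'\in\{0,\psi_t\}$. We show that
\begin{equation}\label{eq:local}
\KL(\nu\|\mu')\le\Lambda\quad\Longrightarrow\quad\KL(\nu_t\|\pi_t)\le C\Lambda\quad\text{for all }t\le T'.
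\end{equation}
The functional \eqref{eq:g} for $\mu'$ is
\[
\cG=\sum_t\big(\KL(\nu_t\|\pi_t)+\E_{\nu_t}\psi_t'\big)+\sum_t\overline W_t(\nu_t,\nu_{t+1}).
\]
Put $v_t=V(\nu_t,m_t)$, and $v_t=0$ outside $[T']$. For an interval $\cI$ of integers, let $\cI'=\cI\cap[T']$ and replace $\nu_t$ by $\zeta_t$ on $\cI'$. This lowers $\cG$ by at most $\Lambda$. Using $\psi_t'\ge0$, Claim \ref{cl:edge} and \eqref{eq:v}, we get
\begin{equation}\label{eq:cacc}
\sum_{t\in\cI'}\KL(\nu_t\|\pi_t)+\sum_{t,t+1\in\cI'}\overline W_t(\nu_t,\nu_{t+1})\le C\sum_{t\in\partial\cI}v_t+C|\cI|\Lambda.
\end{equation}
By \eqref{eq:g}, the left side equals $\KL(Q\|\pi_{\cI'})$ for some law $Q$ with layer marginals $\nu_t$, where $\pi_{\cI'}$ is the marginal of $\pi$ on $\cI'$. Apply the chain rule over the chains, then Claim \ref{cl:conc}, then Jensen's inequality:
\[
\KL(Q\|\pi_{\cI'})\ge\frac{\gamma^2}2\sum_{t\in\cI'}\sum_i\E_Q\big\|Q(x_{it}=\cdot\mid\x^1,\dots,\x^{i-1})-m_{it}\big\|_1^2\ge\frac{\gamma^2}2\sum_{t\in\cI}v_t.
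\]
So \eqref{eq:hole} holds for $\Sigma_j=\sum_{s=t-j+1}^{t+j}v_s$, for every $t$ and $j_0$. These sums are at most $4nT$. Letting $j_0\to\infty$ in \eqref{eq:filled} gives $v_t\le C\Lambda$ for all $t$. Now \eqref{eq:cacc} with $\cI=\{t\}$ proves \eqref{eq:local}.

Suppose $\mu_t(E)\ge\delta$, and put $\xi=\mu_t(\cdot\mid E)$. Applying \eqref{eq:local} to $\mu'=\mu$ and $\nu=\mu(\cdot\mid\x_t\in E)$ gives $\KL(\xi\|\pi_t)\le C\Lambda$. Next let $\mu'\propto\pi e^{-\sum_{s<t}\psi_s}$ on layers $1,\dots,t$, so that $\mu'_t=\eta_t$. Applying \eqref{eq:local} to $\nu=\mu'$ gives $\KL(\mu'_s\|\pi_s)\le C\Lambda$ for $s\le t$. By Claim \ref{cl:edge} and \eqref{eq:v}, replacing $\mu_t'$ by $\xi$ raises $\cG$ by at most $C\Lambda$. By \eqref{eq:g}, some law supported on $\{\x_t\in E\}$ then has divergence at most $C\Lambda$ from $\mu'$. Hence $\eta_t(E)\ge e^{-C\Lambda}$.

\section{Proof of Theorem \ref{thm:gauss}}
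Let $Z'=\E_\pi e^{-\sum_t\psi_t}$, $\delta=\varepsilon/(20T)$, $\Gamma=e^{\Delta_1}$ and $P=\lceil\Gamma/\delta^2\rceil$. For $B=e^{\psi_t}$, the messages of the tilted model satisfy $\alpha_tB=\inp{\alpha_t}{B}\eta_t$ and $\alpha_t\beta_t=Z'\mu_t$. With $c_B=\Gamma Z'/\inp{\alpha_t}{B}$, the set $E=\{\beta_t>c_BB\}$ equals $\{\mu_t>\Gamma\eta_t\}$. Thus $\eta_t(E)<e^{-\Delta_1}$, and Claim \ref{cl:dom} gives $\mu_t(E)<\delta$. Claim \ref{cl:smc} and Markov's inequality give the stated accuracy for $Z'$, and hence for $Z$ by \eqref{eq:tilt}.

A sample is drawn by choosing a point in proportion to $\widehat\alpha_{t-1}$ and moving each chain one step under $\pi$. The filter therefore runs in time polynomial in $n,q,T,P$. Adding the cost of gradient descent gives the stated bound.

\section{Proof of Theorem \ref{thm:hard}}
In both reductions, rounding the parameters to polynomially many bits changes $Z$ negligibly.

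{\bf Part (a).} Take a graph on $k^2$ vertices, $k\ge2$, and split the vertices into $k$ groups of size $k$. Index the 3-colorings of each group by $[Q]$, where $Q=3^k$. For groups $s<t$, call $(d,d')\in[Q]^2$ \emph{compatible} if it properly colors the subgraph induced on their union. Put $T=k$, $\eta=\tanh\kappa$ and $m=\lceil k^2\eta^{-k}\rceil$.

For each $s<t$ and each $(d,d')\in[Q]^2$, create $m$ chains. Their variables in layer $s$ belong to the \emph{block} $(s,d)$, and those in layer $t$ belong to the block $(t,d')$. Their other variables belong to no block. Every block has $m_0=(k-1)Qm$ variables. Let $N_{td}$ count the variables equal to $+1$ in the block $(t,d)$. Add $Q$ chains without couplings, and write their variables as $2y_{td}-1$ with $y_{td}\in\{0,1\}$. In layer $t$, consider the four equations
\[
\sum_dy_{td}=1,\qquad\sum_dd^{\,j}(N_{td}-m_0y_{td})=0\quad(j=0,1,2).
\]
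If they hold and $y_{td^*}=1$, then $\sum_d(d-d^*)^2N_{td}=0$ and $N_{td^*}=m_0$. So they hold exactly when one block is selected, that block is all $+1$, and the other blocks of the layer are all $-1$. Weighting the equations by powers of an integer of size $2^{O(k)}$ merges them into one equation $E_t(\x_t)=0$, where $E_t$ is affine and integer-valued. Give layer $t$ the factor $\exp(-\beta E_t^2)$. Up to fields and a constant, this is a negative semidefinite interaction of rank one.

For a chain of a compatible pair, choose couplings $J_e\in[0,\kappa]$ on its edges between layers $s$ and $t$ with $\prod_e\tanh J_e=\eta^k$. Put the field $J^*=\mathrm{artanh}(\eta^k)$ on its two block variables $x,x'$. Summing out its other variables leaves a known constant times $\exp(J^*(1+x)(1+x'))$. There are no other couplings or fields. The configurations that satisfy all equations thus have total weight
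\[
Z_0\sum_{d_1,\dots,d_k}\exp\big(-4J^*m\cdot\#\{s<t:(d_s,d_t)\text{ is not compatible}\}\big)
\]
for a known $Z_0\ge e^{-O(nT)}$. All other configurations have total weight at most $e^{-\beta+O(nT)}$, which is at most $Z_0/20$ for a suitable $\beta=O(nT)$.

If the graph is 3-colorable, then $Z\ge Z_0$. Otherwise, since $J^*m\ge k^2$, we have $Z\le(3^{k^2}e^{-4k^2}+1/20)Z_0<Z_0/10$. The instance has $N=2^{O(k)}$, so time $N^{o(\log N)}$ would decide 3-colorability in time $2^{o(k^2)}$.

{\bf Part (b).} For some constant $\epsilon_0>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex cubic graph within additive error $\epsilon_0n$ \cite{ak}. Use one chain per vertex, with all couplings equal to $\kappa$. For each edge $\{i,j\}$ use one layer $t$, with the factor $\exp(-\frac12b^2(x_{it}+x_{jt})^2)$. Divide all weights by $e^{\kappa n(T-1)}$. The configurations whose chains are all constant then have total weight $Z_1=\sum_{\text{cuts}}\exp(-2b^2\cdot\#\text{uncut edges})$.

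Compare a configuration with $f$ sign changes along its chains to the one that repeats its first layer. At most $3f$ layer factors differ, so the ratio of the weights is at most $e^{(6b^2-2\kappa)f}$. For $\kappa=3b^2+\log(nT)$, this gives
\[
Z_1\le Z\le Z_1\big(1+(nT)^{-2}\big)^{nT}\le2Z_1.
\]
A factor-2 approximation of $Z$ therefore determines the maximum cut within $O(n/b^2)$, which is less than $\epsilon_0n$ for a large constant $b$.

\end{document}
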